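# Oracle specification tests in nonparametric regression with irregular errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $Y=m(X)+\sigma(X)\varepsilon$, independence of $\varepsilon$ and $X$ is tested by means of residuals. We ask how accurate the estimators of $m$ and $\sigma$ must be if the independence process of the unobserved errors is to be recovered up to $o_P(1)$. The error distribution is continuous and unknown, and the covariate has no atoms. The estimators come from a separate sample, and only a known bound on their uniform error is used.

In the homoscedastic model, any bound tending to zero suffices, however slowly, if the error density has bounded variation and a jump, or is log-convex on a half-line. Every polynomial rate suffices in that model if and only if the Fisher information for location is infinite. In the location-scale model, a polynomial rate suffices if and only if it is $o(n^{-1/(2\kappa)})$. Here $\kappa\in\{1,2,\dots,\infty\}$ is the lowest order of a Stein-type identity for the error law, and it is at least the number of jumps of the error density. For a scalar covariate, the Kolmogorov–Smirnov and Cramér–von Mises tests based on the recovered process are asymptotically distribution free.

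*JEL classification:* C12; C14; C52

*Keywords:* Empirical process; Fisher information; Irregular errors; Location-scale regression; Residuals; Test for independence

## 1. Introduction

We study the location-scale model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

in which $X$ takes values in $\mathbb R^d$, and the curves $m$ and $\sigma$ and the distribution function $F$ of $\varepsilon$ are unknown. The null hypothesis $H_0$ is that $\varepsilon$ and $X$ are independent. The model with $\sigma\equiv1$ is called homoscedastic. If the errors in a random sample of size $n$ were observed, one would test $H_0$, following Blum et al. (1961), with the process

$$W_n(x,y)=\sqrt n\,\{\hat F_{X,\varepsilon}(x,y)-\hat F_X(x)\hat F_\varepsilon(y)\},$$

where hats denote empirical distribution functions.

Einmahl and Van Keilegom (2008) replace the errors by kernel residuals and state that this changes $W_n$ only by $o_P(1)$. The second part of their Lemma A.1, however, centres the residual indicators at marginal rather than conditional probabilities. For a smooth error density $f$, this leaves out the term

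$$\sqrt n\,f(y)\int\{I(t\le x)-F_X(x)\}\frac{(\hat m-m)(t)+y(\hat\sigma-\sigma)(t)}{\sigma(t)}\,dF_X(t).$$

The term is not negligible, and its counterparts appear in the expansions of Neumeyer et al. (2016) and Birke et al. (2017). The conclusion remains attractive, and we ask when it can be reached by processing the residuals differently. For which error laws can $W_n$ be recovered, and from how poor a pair of estimators?

Suppose that $F$ is continuous, that $X$ has no atoms, and that the estimators are computed from a separate sample. Suppose also that all we know about them is a bound $\eta_n$ on their uniform error. The answer then depends on the irregularities of $F$, which turn out to help.

* In the homoscedastic model, one jump in a density of bounded variation makes $\eta_n\to0$ sufficient. No rate is needed, and neither the position nor the size of the jump has to be known. The same holds for log-convex densities on a half-line.
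* In the homoscedastic model, every polynomial rate is sufficient if the Fisher information for location is infinite. Otherwise $\eta_n=o(n^{-1/2})$ is necessary.
* In model (1.1), a polynomial rate is sufficient exactly when $\eta_n=o(n^{-1/(2\kappa)})$, for an index $\kappa=\kappa(F)$ defined below. For a mixture of a normal density and a histogram with $r$ jumps, $\kappa=r$. For uniform errors, $\kappa=\infty$.

None of our procedures uses knowledge of $F$.

Residual processes have mostly been studied for smooth error densities, and for curves whose smoothness grows with $d$; see Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). Bücher et al. (2014) allow jumps in linear models, and there the estimation effect remains in the limit. Closest to our question are Drees et al. (2019). They obtain equivalence with the error-based process in boundary regression on an interval, in a regime where the curve can be estimated faster than $n^{-1/2}$. Mackey et al. (2018), Bonhomme et al. (2024) and Jin et al. (2025) accommodate slow polynomial rates in other models through moments that are orthogonal to higher order. We know of no earlier result that recovers $W_n$ without a rate, or that determines the accuracy needed for a general $F$.

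Several of our tools are borrowed. The first construction adapts the cross-relation of blind channel identification (Xu et al., 1995). The second uses higher-order orthogonality, with a recursion similar to that of Evdokimov and Zeleneev (2023) for measurement errors. Judging a procedure by the accuracy of its pilot estimators alone follows Balakrishnan et al. (2023). Lower bounds from rapidly oscillating nuisance functions go back at least to Ritov and Bickel (1990).

Section 2 contains the constructions and the main results. Section 3 gives examples and describes the limits of the results. The Appendix lists the assumptions and proves three lemmas.

## 2. Main results

Inequalities between vectors are meant componentwise. The residuals can be written as

$$\hat\varepsilon_i=\frac{Y_i-\hat m(X_i)}{\hat\sigma(X_i)}=\varepsilon_i+a(X_i)+b(X_i)\varepsilon_i,\qquad a=\frac{m-\hat m}{\hat\sigma},\quad b=\frac{\sigma}{\hat\sigma}-1 .$$

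In the homoscedastic model, $\hat\sigma\equiv1$ and $b\equiv0$. We condition on the separate sample, so that $a$ and $b$ are nonrandom functions depending on $n$. Assumption (A) says that $|a|,|b|\le\eta=\eta_n\to0$, and assumption (F) that $F$ is continuous. We write $\bar F$ for the distribution function of a residual, and $C$ for constants.

A process $\tilde W_n$ computed from the pairs $(X_i,\hat\varepsilon_i)$ is said to *recover* $W_n$ if, under $H_0$,

$$\sup_{x,y}|\tilde W_n(x,y)-W_n(x,y)|=o_P(1) \tag{2.1}$$

for every sequence of functions $a,b$ allowed by (A). Equivalently, (2.1) holds uniformly over these functions.

We begin with the homoscedastic model. The residuals with $X_i\le x$ and the whole set of residuals follow two differently blurred versions of $F$. If each is given the blur of the other, the two laws coincide. The blurs are unknown, so we search for them. For probability measures $G,H$ on $[-\eta,\eta]$, put

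$$Z_n(x,y;G,H)=\sqrt n\left\{\int\hat F_{X,\hat\varepsilon}(x,y-t)\,G(dt)-\hat F_X(x)\int\hat F_{\hat\varepsilon}(y-t)\,H(dt)\right\}.$$

For a function $h$ on $\mathbb R$, let

$$\omega(h)=\sup_{|y-y'|\le4\eta}|h(y)-h(y')|,$$

and set $\lambda_n=\{\omega(\hat F_{\hat\varepsilon})+n^{-1/2}\}^{-1/3}$. Let $\|\cdot\|$ be the supremum norm for the Kolmogorov–Smirnov test, and the $L^2(\hat F_{\hat\varepsilon})$ norm for the Cramér–von Mises test. For each $x$, choose $(\hat G_x,\hat H_x)$ to minimize, to within $1/n$, the convex criterion

$$\|Z_n(x,\cdot;G,H)\|+\lambda_n\,\omega\big(Z_n(x,\cdot;G,H)\big). \tag{2.2}$$

Define

$$\tilde W_n(x,y)=Z_n(x,y;\hat G_x,\hat H_x). \tag{2.3}$$

**Theorem 2.1.** *Assume (A) and (F), let $H_0$ hold in the homoscedastic model, and let $\tilde W_n$ be given by (2.3).*

*(i) Uniformly in $x$, $\|\tilde W_n(x,\cdot)\|\le\|W_n(x,\cdot)\|+o_P(1)$.*

*(ii) Assume also (S): the error density has bounded variation and a jump, or is log-convex on a half-line and zero elsewhere. Then $\tilde W_n$ recovers $W_n$, however slowly $\eta_n$ tends to zero.*

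**Proof.** Put

$$E_n(x,y)=n^{-1/2}\sum_{i=1}^nI(X_i\le x)\{I(\varepsilon_i\le y)-F(y)\},$$

$$\hat E_n(x,y)=n^{-1/2}\sum_{i=1}^nI(X_i\le x)\{I(\hat\varepsilon_i\le y)-P(\hat\varepsilon_i\le y\mid X_i)\}.$$

Then $W_n(x,y)=E_n(x,y)-\hat F_X(x)E_n(\infty,y)$. Let $A$ be the empirical law of all the $a(X_i)$. Let $A_x$ be the empirical law of those with $X_i\le x$, with $A_x=A$ if there are none. We have

$$\sqrt n\,\hat F_{X,\hat\varepsilon}(x,y)=\hat E_n(x,y)+\sqrt n\,\hat F_X(x)\,(F*A_x)(y),$$

where $(F*u)(y)=\int F(y-t)\,u(dt)$. Hence

$$Z_n(x,y;G,H)=\int\hat E_n(x,y-t)\,G(dt)-\hat F_X(x)\int\hat E_n(\infty,y-t)\,H(dt)+(F*u)(y), \tag{2.4}$$

with $u=\sqrt n\,\hat F_X(x)(A_x*G-A*H)$. This is a signed measure of total mass zero on $[-2\eta,2\eta]$.

By Lemma A.1(i), the asymptotic equicontinuity of $E_n$ and the uniform continuity of $F$,

$$Z_n(x,y;G,H)=W_n(x,y)+(F*u)(y)+o_P(1), \tag{2.5}$$

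uniformly in $x,y,G,H$. Equicontinuity also gives $\sup_x\omega(W_n(x,\cdot))=o_P(1)$.

Let $c_n=\omega(\bar F)+n^{-1/2}$, which tends to zero. Since $\sup|\hat F_{\hat\varepsilon}-\bar F|=O_P(n^{-1/2})$, we have $\lambda_n=O_P(c_n^{-1/3})$, and $\lambda_n\to\infty$ in probability.

Now take $(G,H)=(A,A_x)$. Convolution is commutative, so $u=0$. By (2.4) and Lemma A.1(ii), the second term of (2.2) is then

$$O_P\big(c_n^{1/6}\log^{1/2}(1/c_n)\big)=o_P(1),$$

uniformly in $x$. By (2.5), the value of (2.2) at $(\hat G_x,\hat H_x)$ is therefore at most $\|W_n(x,\cdot)\|+o_P(1)$. This proves (i).

The same bound gives $\sup_x\omega(\tilde W_n(x,\cdot))=O_P(1/\lambda_n)=o_P(1)$. Let $\hat u_x$ be the measure $u$ that belongs to $(\hat G_x,\hat H_x)$. By (2.5), $\sup_x\omega(F*\hat u_x)=o_P(1)$. Under (S), Lemma A.2 turns this into $\sup_{x,y}|(F*\hat u_x)(y)|=o_P(1)$. Now (ii) follows from (2.5). $\square$

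Affine maps do not commute, so this argument is not available in model (1.1), and the answer there is different. Define $\kappa=\kappa(F)$ as the smallest $K\ge1$ for which there are polynomials $p_k$ of degree at most $k$, and a nonzero $S\in L^2(F)$, such that

$$E\sum_{k=1}^Kp_k(\varepsilon)\psi^{(k)}(\varepsilon)=E\,S(\varepsilon)\psi(\varepsilon)\qquad\text{for all }\psi\in C_c^\infty(\mathbb R). \tag{2.6}$$

If there is no such $K$, put $\kappa=\infty$ and read $n^{-1/(2\kappa)}$ as $1$. Define $\kappa_0$ in the same way with constant $p_k$. The case $K=1$, $p_1=1$ is the familiar description of finite Fisher information (Huber, 1981, Section 4.4).

Every $S$ in (2.6) has mean zero. To see this, apply (2.6) to $\psi(\cdot/R)$, where $\psi=1$ near the origin, and let $R\to\infty$. The integrand on the left is bounded and tends to zero pointwise.

For the second construction we assume (P): $\eta_n=O(n^{-c})$ for some $c>0$. Let $K\ge0$ be the smallest integer with $\sqrt n\,\eta_n^{K+1}\to0$. For $\psi\in C_c^\infty(\mathbb R)$ and a distribution function $G$, put

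$$\|\psi\|_*=\max_{0\le k\le K+1}\sup_y\,(1+|y|)^{K+2}|\psi^{(k)}(y)|,\qquad L_G(\psi)=\sum_{k=1}^K\sum_{j=0}^k\eta^k\left|\int y^j\psi^{(k)}(y)\,dG(y)\right|.$$

In the homoscedastic model only the terms with $j=0$ are kept.

Let $n_1=\lceil n\eta+\sqrt n\rceil$, and let $\hat F_1$ be the empirical distribution function of the first $n_1$ residuals. Put $\rho_n=\sqrt n\,\eta^{K+1}+\eta^{1/2}+n_1^{-1/4}$, so that $\rho_n\to0$. Write $1_y$ for the indicator of $(-\infty,y]$. Choose $\psi_y\in C_c^\infty(\mathbb R)$ to minimize, to within a factor 2,

$$\|\psi-1_y\|_{L^2(\hat F_1)}+\sqrt n\,L_{\hat F_1}(\psi)+\rho_n(1+\|\psi\|_*), \tag{2.7}$$

and call the attained value $v(y)$.

Enumerate the rationals as $z_1,z_2,\dots$. Let $N$ be the largest integer in $\{1,\dots,n\}$ with $\sum_{l\le N}v(z_l)\le1/N$, and put $N=1$ if there is none. Let $z(y)$ be the largest of $-\infty,z_1,\dots,z_N$ not exceeding $y$, and put $\psi_{-\infty}=0$. Define

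$$\tilde W_n(x,y)=n^{-1/2}\sum_{i>n_1}w_i(x)\,\psi_{z(y)}(\hat\varepsilon_i), \tag{2.8}$$

where $w_i(x)$ is $I(X_i\le x)$ minus its average over $i>n_1$.

**Theorem 2.2.** *Assume (A), (F) and (P). If $\eta_n=o(n^{-1/(2\kappa)})$, then the process (2.8) recovers $W_n$ in model (1.1). The same holds in the homoscedastic model with $\kappa_0$ in place of $\kappa$.*

**Proof.** The hypothesis means that $\kappa>K$. Consider the linear space $\mathcal N=\{\psi\in C_c^\infty(\mathbb R):L_F(\psi)=0\}$, which does not depend on $n$. Let $S\in L^2(F)$ be orthogonal to $\mathcal N$. Then the functional $\psi\mapsto E\,S(\varepsilon)\psi(\varepsilon)$ vanishes on the common kernel of the finitely many functionals $\psi\mapsto E\,\varepsilon^j\psi^{(k)}(\varepsilon)$ that occur in $L_F$. It is therefore a linear combination of them. As $\kappa>K$, this forces $S=0$. Thus $\mathcal N$ is dense in $L^2(F)$.

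Put $B_n=1+\sqrt{n_1}\sup|\hat F_1-\bar F|=O_P(1)$. Note that $\sqrt n\,\eta\,n_1^{-1/2}\le\eta^{1/2}$. For fixed $\psi\in\mathcal N$, Lemma A.3 gives

$$\sqrt n\,L_{\hat F_1}(\psi)\le CB_n\rho_n\|\psi\|_*=o_P(1).$$

So (2.7) tends in probability to $\|\psi-1_y\|_{L^2(F)}$. By density, $v(y)=o_P(1)$ for every fixed $y$. Hence $N\to\infty$ in probability, and

$$\sum_{l\le N}v(z_l)=o_P(1),\qquad \sup_y|F(z(y))-F(y)|=o_P(1). \tag{2.9}$$

From now on we condition on the first $n_1$ observations. By Lemma A.3,

$$\sqrt n\,\big|E\{\psi_y(\hat\varepsilon)\mid X\}-E\psi_y(\varepsilon)\big|\le CB_nv(y). \tag{2.10}$$

The function $(\psi_y-1_y)^2$ has total variation at most $C(1+\|\psi_y\|_*)^2$. Integrating by parts and using $\rho_n\ge n_1^{-1/4}$, we get

$$\|\psi_y-1_y\|_{L^2(\bar F)}\le CB_nv(y). \tag{2.11}$$

For a bounded function $h$, let

$$V_n(x,h)=n^{-1/2}\sum_{i>n_1}w_i(x)\big[h(\hat\varepsilon_i)-E\{h(\hat\varepsilon_i)\mid X_i\}\big].$$

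Orthant indicators multiplied by a fixed function form a VC class. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $E\sup_x|V_n(x,h)|\le C\|h\|_{L^2(\bar F)}$. Since $\sum_iw_i(x)=0$, it follows from (2.10) and (2.11) that

$$E\sup_{x,y}|\tilde W_n(x,y)-V_n(x,1_{z(y)})|\le CB_n\sum_{l\le N}v(z_l).$$

The right-hand side is $o_P(1)$ by (2.9).

By Lemma A.1(i), and because $n_1=o(n)$, we have $V_n(x,1_y)=W_n(x,y)+o_P(1)$ uniformly. Finally, $W_n(x,z(y))=W_n(x,y)+o_P(1)$ uniformly, by (2.9) and asymptotic equicontinuity. $\square$

The accuracy required in Theorem 2.2 cannot be relaxed for any $F$ with finite index.

**Theorem 2.3.** *Assume (A) and (F), and let the law of $X$ have no atoms. If $\kappa<\infty$ and $\eta_n$ is not $o(n^{-1/(2\kappa)})$, then no process recovers $W_n$ in model (1.1), even if it may depend on $F$ and $F_X$. The same holds in the homoscedastic model with $\kappa_0$ in place of $\kappa$.*

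**Proof.** We work along a subsequence on which $t=cn^{-1/(2\kappa)}\le\eta_n$, for some $c>0$. Take (2.6) with $K=\kappa$, and write $p_k(y)=\sum_jc_{jk}y^j$. Let $\zeta\in C_c^\infty((0,1)^2)$ have integral 1, and put

$$q_n(u)=\sum_{k=1}^{\kappa}\sum_{j=0}^k(-1)^kc_{jk}\,t^{\kappa-k}\,\partial_1^{k-j}\partial_2^j\{(1+tu_2)^k\zeta(u)\}.$$

These functions have integral zero and are uniformly bounded. After multiplying (2.6) by a constant, we may assume that $|q_n|\le1$.

Let $U$ be uniform on $[0,1]^2$ and independent of $\varepsilon$, and put $e=tU_1+(1+tU_2)\varepsilon$. For $\psi\in C_c^\infty(\mathbb R)$, let $\Psi(u)=E\psi(tu_1+(1+tu_2)\varepsilon)$. Applying (2.6) to $y\mapsto\psi(tu_1+(1+tu_2)y)$ gives

$$\sum_{j,k}c_{jk}\,t^{-k}(1+tu_2)^k\,\partial_1^{k-j}\partial_2^j\Psi(u)=E\,S(\varepsilon)\psi(tu_1+(1+tu_2)\varepsilon).$$

Multiply by $t^\kappa\zeta(u)$ and integrate by parts. The result is $E\,q_n(U)\psi(e)=t^\kappa E\,\zeta(U)S(\varepsilon)\psi(e)$ for every $\psi$. That is,

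$$E\{q_n(U)\mid e\}=c^\kappa n^{-1/2}S_n(e),\qquad S_n(e):=E\{\zeta(U)S(\varepsilon)\mid e\}. \tag{2.12}$$

The variables $S_n(e)$ have mean zero. Their squares are uniformly integrable, since they are conditional expectations of one square-integrable variable.

Choose $y_0$ with $\mu=E\,S(\varepsilon)I(\varepsilon\le y_0)\ne0$. As $I(e\le y_0)-I(\varepsilon\le y_0)\to0$ in $L^2$,

$$E\,S_n(e)I(\varepsilon\le y_0)=E\,\zeta(U)S(\varepsilon)I(e\le y_0)+o(1)\to\mu. \tag{2.13}$$

Choose $x_0$ with $p=F_X(x_0)\in(0,1)$. Partition $\mathbb R^d$ into finitely many cells of probability at most $n^{-3}$, each inside or outside $\{x\le x_0\}$. On each cell let $(a,b)$ be a random constant $tU$, independently across cells. We compare two priors. Under $P_0$, every $U$ is uniform. Under $P_1$, it has density $1+q_n$ on the cells inside $\{x\le x_0\}$, and is uniform on the others. Both are mixtures of null models satisfying (A).

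With probability at least $1-1/n$, no two $X_i$ share a cell. Up to this error in total variation, the triples $(X_i,\varepsilon_i,\hat\varepsilon_i)$ are i.i.d. under either mixture, and we pass to these i.i.d. versions. By (2.12), the likelihood ratio of the observed pairs is

$$\prod_{i=1}^n\big\{1+c^\kappa n^{-1/2}I(X_i\le x_0)S_n(\hat\varepsilon_i)\big\}.$$

Pass to a further subsequence along which $c^{2\kappa}p\,ES_n(e)^2$ converges to some $\tau^2$. By uniform integrability, the log-likelihood ratio under $P_0$ equals

$$c^\kappa n^{-1/2}\sum_{i=1}^nI(X_i\le x_0)S_n(\hat\varepsilon_i)-\tau^2/2+o_P(1).$$

By Lindeberg's theorem and (2.13), it is jointly asymptotically normal with $W_n(x_0,y_0)$, with covariance $c^\kappa p(1-p)\mu\ne0$.

Suppose that $\tilde W_n$ recovers $W_n$. Then (2.1) holds under both mixtures. By Le Cam's third lemma, $\tilde W_n(x_0,y_0)$ has a normal limit with nonzero mean under $P_1$. But $W_n(x_0,y_0)$ has the same law under $P_1$ as under $P_0$, and its limit is centred. This is a contradiction.

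In the homoscedastic model, omit $u_2$ and keep only $j=0$. $\square$

It remains to evaluate the two indices. Let $\mathcal I(F)=\int_{\{f>0\}}f'^2/f$ if $F$ has a locally absolutely continuous density $f$, and $\mathcal I(F)=\infty$ otherwise. Call a point *regular* if, on some neighbourhood of it, $F$ has an absolutely continuous density for which this integral is finite. All other points are called *singular*. Jumps and poles of the density are singular points.

**Theorem 2.4.** *Assume (F).*

*(i) If $\mathcal I(F)<\infty$, then $\kappa=\kappa_0=1$. If $\mathcal I(F)=\infty$, then $\kappa_0=\infty$.*

*(ii) The number of singular points of $F$ is at most $\kappa$.*

*(iii) Let $h$ be a histogram density with exactly $r$ jumps, and $\phi$ a normal density. Then $\kappa=\infty$ for $h$, and $\kappa=r$ for $\pi\phi+(1-\pi)h$ with $0<\pi<1$.*

**Proof.** We first record a variant of an inequality of Glaeser (1963); see Bobkov (2022) for related bounds. Let $J$ be an interval of length $\ell$, and $3J$ the concentric interval of length $3\ell$. If $f\ge0$ on $3J$ and $f''\in L^2(3J)$, then

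$$\int_{J\cap\{f>0\}}f'^2/f\le C_\ell\Big\{\|f''\|_{L^2(3J)}+\int_Jf\Big\}. \tag{2.14}$$

Indeed, let $M$ be the uncentred maximal function of $f''1_{3J}$. For $y\in J$ and $|t|\le\ell$,

$$0\le f(y+t)\le f(y)+tf'(y)+t^2M(y).$$

Taking $t^2=f/(M+f/\ell^2)$ gives $f'^2\le4f(M+f/\ell^2)$. Now (2.14) follows from the Hardy–Littlewood inequality in $L^2$.

*Part (ii).* Let $K=\kappa<\infty$, so that $p_K\not\equiv0$. In the sense of distributions, (2.6) reads

$$\sum_{k=1}^K(-1)^k(p_k\,dF)^{(k)}=S\,dF. \tag{2.15}$$

Consider an open interval on which $p_K$ has no zero. Integrating (2.15) $K$ times shows that $F$ has a locally bounded density $f$ there. Substituting back repeatedly gives $f\in W^{K,1}_{\rm loc}$.

If $K=1$, then $p_1f'=-(S+p_1')f$, so $f'^2/f$ is locally integrable. If $K=2$, then $f''\in L^2_{\rm loc}$, because $Sf\in L^2_{\rm loc}$. If $K\ge3$, then $f''$ is continuous. In the last two cases (2.14) applies. Every singular point is thus a zero of $p_K$, and $p_K$ has at most $K$ zeros.

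*Part (i).* If $\mathcal I(F)<\infty$, take $p_1=1$ and $S=-f'/f$. Conversely, let $K=\kappa_0<\infty$. We show that $\mathcal I(F)<\infty$.

Equation (2.15) now has constant coefficients. Hence $f\in W^{K,1}_{\rm loc}(\mathbb R)$, and the interpolation inequality for intermediate derivatives gives

$$\|f\|_{W^{K,1}(J)}\le C\int_J(1+|S|)f$$

on all unit intervals $J$, with one constant $C$. So $f\in W^{K,1}(\mathbb R)$.

For $K=1$, the function $f'/f$ is a multiple of $S$, and we are done. For $K\ge2$, it suffices by (2.14) to show that $\sum_J\|f''\|_{L^2(3J)}<\infty$, where $J$ runs over the intervals $[l,l+1]$, $l\in\mathbb Z$. Every $g\in W^{1,1}(\mathbb R)$ satisfies $\sum_J\sup_{3J}|g|<\infty$, which settles the case $K\ge3$. For $K=2$, the function $f''$ is a linear combination of $f'\in W^{1,1}(\mathbb R)$ and $Sf$, and

$$\|Sf\|_{L^2(3J)}\le\sup_{3J}f+\int_{3J}S^2f$$

is summable as well.

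*Part (iii).* Suppose that (2.6) holds for $h$. Inside each step on which $h>0$, equation (2.15) gives $S=\sum_k(-1)^kp_k^{(k)}$. This is one and the same constant on all steps. Since $S$ has mean zero, $S=0$. Hence $\kappa=\infty$.

For the mixture $f=\pi\phi+(1-\pi)h$, part (ii) gives $\kappa\ge r\ge2$. Let $q$ be the monic polynomial of degree $r$ that vanishes at the jumps. Then $\int(q\psi^{(r-1)})'h=0$, and so

$$E\{q(\varepsilon)\psi^{(r)}(\varepsilon)+q'(\varepsilon)\psi^{(r-1)}(\varepsilon)\}=(-1)^r\pi\int\psi\,(q\phi')^{(r-1)}.$$

This is (2.6) with $K=r$ and $S=(-1)^r\pi(q\phi')^{(r-1)}/f$. This function is nonzero and bounded by a polynomial, so it lies in $L^2(F)$. $\square$

We now return to testing. Put

$$T_{n,KS}=\sup_{x,y}|\tilde W_n(x,y)|,\qquad T_{n,CM}=\iint\tilde W_n^2(x,y)\,d\hat F_X(x)\,d\hat F_{\hat\varepsilon}(y).$$

Let $W_0$ be the centred Gaussian process on $[0,1]^2$ with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$.

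**Theorem 2.5.** *Assume (A) and (F), let $d=1$, and let $F_X$ be continuous.*

*(i) Under the conditions of Theorem 2.1(ii) or Theorem 2.2, the two statistics differ by $o_P(1)$ from those computed from the true errors, under $H_0$ and under contiguous alternatives. In particular, under $H_0$,*

$$T_{n,KS}\xrightarrow{d}\sup_{u,v}|W_0(u,v)|,\qquad T_{n,CM}\xrightarrow{d}\iint W_0^2(u,v)\,du\,dv.$$

*(ii) In the homoscedastic model, use (2.3) and the $(1-\alpha)$-quantiles of these limits. Even without (S), the tests have asymptotic level at most $\alpha$. They are consistent whenever $\varepsilon=Y-m(X)$ is not independent of $X$.*

**Proof.** Under $H_0$, the process $W_n$ converges weakly to $W_0(F_X(\cdot),F(\cdot))$. The limit has continuous paths, and $\sup|\hat F_{\hat\varepsilon}-\hat F_\varepsilon|=o_P(1)$. Hence replacing $\hat F_\varepsilon$ by $\hat F_{\hat\varepsilon}$ in $\iint W_n^2\,d\hat F_X\,d\hat F_\varepsilon$ has an effect of $o_P(1)$. Part (i) now follows from (2.1) and contiguity. The statement on the level follows from Theorem 2.1(i).

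For $|t|\le\eta$, the value $\hat F_{X,\hat\varepsilon}(x,y-t)$ lies between $\hat F_{X,\varepsilon}(x,y-2\eta)$ and $\hat F_{X,\varepsilon}(x,y+2\eta)$. Under a fixed alternative, $n^{-1/2}\tilde W_n$ therefore converges uniformly, in probability, to $F_{X,\varepsilon}-F_XF$. The copula of $(X,\varepsilon)$ is continuous and differs from the product copula, so both statistics tend to infinity. $\square$

## 3. Examples

Table 1 lists the accuracy at which $W_n$ can be recovered, for a covariate without atoms. The first three rows contain the families that Einmahl and Van Keilegom (2008) use in their simulations.

A $\chi^2_\nu$ law has finite Fisher information for location if and only if $\nu>4$, and a log-convex density if $\nu\le2$. It always has $\kappa=1$, since

$$E\,\varepsilon\psi'(\varepsilon)=\tfrac12E(\varepsilon-\nu)\psi(\varepsilon).$$

A law with a singular continuous part has infinitely many singular points.

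**Table 1.** Sufficient accuracy $\eta_n$. The entries of the form $o(n^{-c})$ are also necessary.

| Error law | Homoscedastic model | Location-scale model |
|---|---|---|
| Normal, Student, $\chi^2_\nu$ with $\nu>4$ | $o(n^{-1/2})$ | $o(n^{-1/2})$ |
| $\chi^2_\nu$ with $2<\nu\le4$ | any polynomial rate | $o(n^{-1/2})$ |
| $\chi^2_\nu$ with $\nu\le2$ | $o(1)$ | $o(n^{-1/2})$ |
| Normal–histogram mixture with $r$ jumps | $o(1)$ | $o(n^{-1/(2r)})$ |
| Uniform or any other histogram | $o(1)$ | any polynomial rate |
| Continuous, with a singular part | any polynomial rate | any polynomial rate |

The results can also be expressed in terms of smoothness. Let $X$ be uniform on $[0,1]^d$, and let $\varepsilon$ be standardized with a finite fourth moment. Let $m$ and $\log\sigma$ lie in a Hölder ball of order $s\in(0,1]$. Set aside about $n/\log n$ observations, which changes $W_n$ only by $o_P(1)$. From these, compute means and standard deviations on about $n^{1/4}$ congruent cubes. Chebyshev's inequality and a union bound show that the uniform error is polynomially small, with probability tending to one.

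If $\kappa=\infty$, then $W_n$ can thus be recovered for every $s>0$ and every $d$. In the homoscedastic model under (S), the single choice $\eta_n=1/\log n$ serves all $s$ and $d$.

Conversely, if $\kappa<\infty$, then recovery uniformly over the Hölder ball fails for $s<1/(10\kappa)$. To see this, take $x_0=(1/2,\dots,1/2)$ and dyadic cubes of side about $n^{-3}$ in the proof of Theorem 2.3. Taper $(a,b)$ linearly to zero in boundary layers of width $n^{-5}$, and put $m=a$ and $\sigma=1+b$. With probability tending to one, no $X_i$ falls in a layer, and the Hölder norms of $a$ and $b$ are $O(n^{5s-1/(2\kappa)})=o(1)$. So, in this setting, $W_n$ can be recovered at every Hölder smoothness if and only if $\kappa=\infty$.

Some matters are left open. We do not determine the critical Hölder exponent for finite $\kappa\ge2$, nor the exact class of error laws for which no rate is needed. The weighted process underlying the Anderson–Darling statistic is not treated. All limits are taken for fixed $F$, and the constant in Lemma A.2 is large when the jump is small. We have not studied finite-sample performance.

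## Appendix A

The assumptions used in Section 2 are the following.

**(A)** The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d., and $\hat m$ and $\hat\sigma$ are independent of them. For a known positive sequence $\eta_n\to0$, we have $\sup_x|a(x)|\le\eta_n$ and $\sup_x|b(x)|\le\eta_n$.

**(F)** The distribution function $F$ is continuous.

**(P)** $\eta_n=O(n^{-c})$ for some $c>0$.

**(S)** $F$ has a density $f$ for which one of the following holds.

1. The function $f$ has bounded variation, and $f(y_0+)\ne f(y_0-)$ for some $y_0$.
2. The function $f$ is positive and log-convex on an open half-line, and zero elsewhere.

For the positive results, it is enough that the bounds in (A) hold with probability tending to one. No moments of $\varepsilon$ are assumed.

**Lemma A.1.** *Assume (A) and (F), and let $H_0$ hold.*

*(i) $\sup_{x,y}|\hat E_n(x,y)-E_n(x,y)|=o_P(1)$.*

*(ii) With $c_n=\omega(\bar F)+n^{-1/2}$, we have $\sup_x\omega(\hat E_n(x,\cdot))=O_P\big(\sqrt{c_n\log(1/c_n)}\big)$.*

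**Proof.** Let $\mathcal H$ consist of differences of two orthant indicators in the variables $(X,\varepsilon,\hat\varepsilon)$. Suppose that $Eh^2\le c$ for all $h\in\mathcal H$, where $n^{-1/2}\le c\le1/2$. Write $h_i$ for the value of $h$ at observation $i$. Then

$$E\sup_{h\in\mathcal H}\Big|n^{-1/2}\sum_{i=1}^n\{h_i-E(h_i\mid X_i)\}\Big|\le C\sqrt{c\log(1/c)}. \tag{A.1}$$

Indeed, symmetrization conditionally on the $X_i$ bounds the left-hand side by twice the corresponding Rademacher average. The class has envelope 1 and uniform entropy integral $\mathcal J(\delta)\le C\delta\sqrt{\log(e/\delta)}$. Theorem 2.1 of van der Vaart and Wellner (2011) bounds the average by

$$C\mathcal J(\sqrt c)\{1+\mathcal J(\sqrt c)/(c\sqrt n)\},$$

which gives (A.1).

For (i), apply (A.1) to $h=I(X\le x)\{I(\hat\varepsilon\le y)-I(\varepsilon\le y)\}$. Here

$$Eh^2\le\sup_{y}\sup_{|a|,|b|\le\eta}\Big|F\Big(\frac{y-a}{1+b}\Big)-F(y)\Big|,$$

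which tends to zero by Pólya's theorem. This also shows that $\bar F\to F$ uniformly, so that $c_n\to0$. For (ii), apply (A.1) to $h=I(X\le x,\ y<\hat\varepsilon\le y')$ with $y'-y\le4\eta$. $\square$

The next lemma is the key to Theorem 2.1. It says that, under (S), a small blur cannot change the distribution function anywhere without leaving a comparable trace at the singular point.

**Lemma A.2.** *Assume (S). There are $C$ and $\eta_0>0$, depending only on $F$, such that for $\eta\le\eta_0$ and every finite signed measure $u$ of total mass zero on $[-2\eta,2\eta]$,*

$$\sup_y|(F*u)(y)|\le C\,\omega(F*u).$$

**Proof.** Put $U(y)=u((-\infty,y])$. This function is bounded and vanishes outside $[-2\eta,2\eta]$. Moreover $Z:=F*u$ equals the ordinary convolution of the functions $f$ and $U$.

*Case 1: bounded variation and a jump.* Let $V(y)=\int_{-\infty}^yU(t)\,dt$. Then $V$ is continuous, zero on $(-\infty,-2\eta]$ and constant on $[2\eta,\infty)$. The finite signed measure $\nu=df$ has an atom $\Delta\ne0$ at $y_0$, and

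$$Z(y)=\int V(y-t)\,\nu(dt).$$

For $|s|\le2\eta$,

$$Z(y_0+s)-Z(y_0-2\eta)=\int\{V(y_0+s-t)-V(y_0-2\eta-t)\}\,\nu(dt).$$

The integrand equals $V(s)$ at $t=y_0$, and vanishes when $|t-y_0|\ge4\eta$. Hence

$$|\Delta|\sup|V|\le\omega(Z)+2\sup|V|\cdot|\nu|(\{t:0<|t-y_0|<4\eta\}).$$

The last factor is at most $|\Delta|/4$ for small $\eta$. Then $\sup|V|\le2\omega(Z)/|\Delta|$, and so

$$\sup|Z|\le\frac{2|\nu|(\mathbb R)}{|\Delta|}\,\omega(Z).$$

*Case 2: log-convexity.* We may take the half-line to be $(0,\infty)$. Then $Z$ vanishes on $(-\infty,-2\eta]$, so $|Z|\le\omega(Z)$ on $(-\infty,2\eta]$. It remains to show that

$$\sup_y|Z(y)|=\sup_{y\le2\eta}|Z(y)|. \tag{A.2}$$

For an integer $L\ge1$, let $\delta=2\eta/L$ and $f_j=\int_0^\delta f(j\delta+s)\,ds$, $j\ge0$. This sequence is positive and log-convex, with sum 1. By a theorem of Kaluza (1928), a positive log-convex sequence satisfies

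$$f_j=\sum_{i=1}^j\pi_if_{j-i},\qquad j\ge1,$$

with all $\pi_i\ge0$. Summing over $j$ gives $\sum_i\pi_i=1-f_0\le1$.

Replace $U$ by the step function $U^\delta$ that equals the average $U_j$ of $U$ on each interval $((j-1)\delta,j\delta]$. The values $Z_j=(f*U^\delta)(j\delta)=\sum_{i\ge0}f_iU_{j-i}$ satisfy

$$Z_j=f_0U_j+\sum_{i\ge1}\pi_iZ_{j-i}.$$

For $j>L$ we have $U_j=0$, so by induction $|Z_j|\le\max_{i\le L}|Z_i|$.

As $L\to\infty$, the functions $U^\delta$ converge to $U$ in $L^1$ and remain uniformly bounded. Since $f$ is integrable, $f*U^\delta$ converges uniformly to the continuous function $Z$. This proves (A.2). $\square$

**Lemma A.3.** *Assume (A), let $H_0$ hold, and fix $K\ge0$. For $\psi\in C_c^\infty(\mathbb R)$, put $R=\eta^{K+1}\|\psi\|_*$. For large $n$, with $C$ depending only on $K$,*

$$L_F(\psi)\le C\{L_{\bar F}(\psi)+R\},\qquad L_{\bar F}(\psi)\le C\{L_F(\psi)+R\},$$

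$$|E\{\psi(\hat\varepsilon)\mid X\}-E\psi(\varepsilon)|\le C\{L_F(\psi)+R\}.$$

*Moreover, $|L_G(\psi)-L_H(\psi)|\le C\eta\|\psi\|_*\sup|G-H|$ for all distribution functions $G$ and $H$.*

**Proof.** For $0\le j\le k\le K$, put $\chi(y)=y^j\psi^{(k)}(y)$. Since $|\chi'(y)|\le C\|\psi\|_*(1+|y|)^{-2}$, the last assertion follows by integration by parts.

Let $\eta\le1/2$. Any point $\xi$ between $\varepsilon$ and $\hat\varepsilon$ satisfies $1+|\xi|\ge(1+|\varepsilon|)/2$. Taylor's formula therefore gives

$$\eta^k\Big|\chi(\hat\varepsilon)-\chi(\varepsilon)-\sum_{l=1}^{K-k}\frac{\{a(X)+b(X)\varepsilon\}^l}{l!}\chi^{(l)}(\varepsilon)\Big|\le CR.$$

By Leibniz' rule, $\eta^k$ times the $l$th term of the sum is a linear combination of functions $\varepsilon^{j'}\psi^{(k')}(\varepsilon)$. Here $k'=k+l-i$ for some $0\le i\le\min(j,l)$, and $j'\le j+l-i\le k'$. The coefficient depends only on $X$, and is bounded by $C\eta^{k+l}=C\eta^{k'}\eta^{i}$. We have $k\le k'\le K$, and $k'=k$ is possible only if $i\ge1$.

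Let $L_k$ and $\bar L_k$ be the parts of $L_F(\psi)$ and $L_{\bar F}(\psi)$ with index $k$, and put $L_0=0$. Since $\varepsilon$ is independent of $X$,

$$\eta^k|E\{\chi(\hat\varepsilon)\mid X\}-E\chi(\varepsilon)|\le C\Big(\eta L_k+\sum_{k'>k}L_{k'}+R\Big).$$

For $k=0$ this is the third assertion. For $k\ge1$, averaging over $X$ and summing over $j$ gives

$$|\bar L_k-L_k|\le C\Big(\eta L_k+\sum_{k'>k}L_{k'}+R\Big).$$

The second assertion is immediate. The first follows by downward induction on $k$, once $C\eta\le1/2$. In the homoscedastic model $b=0$, and only $j=j'=0$ occurs. $\square$
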